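# Learning Rewards from Dynamic Choices with Continuous States: Minimal Smoothness and the Value of Long Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the reward parameter in a stationary Dynamic Discrete Choice (DDC) model with a $D$-dimensional state and an unknown transition kernel. Existing root-$n$ estimators need first-stage errors of order $o(n^{-1/4})$. For $\beta$-Hölder action values, this means $\beta>D/2$. We determine how much smoothness is actually needed. Given $n$ panels of length $T$, with $\log\log n\lesssim T\le\log^2 n$, and discount factor $\gamma$, the minimax error is
$$n^{-1/2}+n^{-2\beta/D}+\gamma^Tn^{-\beta/D}$$
up to a factor $n^{o(1)}$. Panels of logarithmic length therefore permit root-$n$, asymptotically normal estimation whenever $\beta>D/4$. Panels of length $o(\log n)$ require $\beta\ge D/2$, even though the data are Markov. Our estimator learns the choice probabilities, regresses the resulting Bellman targets on the state, and removes the bias caused by first-stage noise through extrapolation. It runs in polynomial time, does not use the value of $\beta$, and needs no density for the state distribution or the transitions.

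## 1 Introduction

The *Dynamic Discrete Choice* (DDC) model describes a forward-looking agent whose rewards are perturbed by private shocks (Rust, 1987). Recovering the reward from observed choices is a basic task in structural econometrics and inverse reinforcement learning. The standard two-step approach estimates the choice probabilities and then inverts the Bellman equation (Hotz and Miller, 1993).

Li, Yang and Wang (2023) use this approach for offline reinforcement learning with human feedback. They turn estimated choice probabilities into Bellman targets and regress these targets on features. Their key observation is that the first-stage error enters the regression only through its mean square on the data, so the data need not cover the state space. They place the reward and the action values in a common linear or kernel class, and their goal is pessimistic planning.

We carry this idea to a different problem, in which the reward is parametric and everything else is nonparametric. Here the usual route to root-$n$ inference requires a first stage with error $o(n^{-1/4})$. The best rate over a $\beta$-Hölder class is $n^{-\beta/(2\beta+D)}$, so this route needs $\beta>D/2$.

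Going further raises three challenges. (i) The inversion takes logarithms of estimated probabilities, which turns noise into bias. (ii) The state distribution may be arbitrarily irregular, so local regressions may be singular. (iii) Panels end, and their continuation values must be learned from other panels. This leads to our question:

<p align="center"><i>How much smoothness, and how long a panel, are needed to estimate the reward of a dynamic choice model at the parametric rate?</i></p>

**Our Results.** We propose the **B**agged-**E**xtrapolated-**C**hoice-**I**nversion (BECI) algorithm and prove a matching lower bound.

(i) We construct a local regression that has small bias under every state distribution and amplifies mean-square errors in its targets by at most a polylogarithmic factor (Theorem 3.1).

(ii) BECI attains the rate in the abstract. It is asymptotically normal for $\beta>D/4$ when $T$ is a large enough multiple of $\log n$ (Theorem 3.2 and Corollary 3.3).

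(iii) Each of the three terms in the rate is necessary (Theorem 4.1).

(iv) Under the anchor-action assumption of Li et al. (2023), two periods already suffice for $\beta>D/4$ (Theorem 5.1).

To our knowledge, this is the first minimax characterization of this problem, and the first root-$n$ estimator for it below $\beta=D/2$.

### 1.1 Related Work

**Dynamic Discrete Choice Models.** Root-$n$ estimators with continuous states are given by Srisuma and Linton (2012), Bajari et al. (2015), Adusumilli and Eckardt (2019), Chernozhukov et al. (2022) and van der Laan et al. (2026). These analyses control a remainder that is quadratic in the first-stage error, which is the origin of the $n^{-1/4}$ condition. With known transitions, parametric rates need no smoothness (Schlaginhaufen and Kamgarpour, 2026). See Rawat and Rust (2026) for a survey.

Our moment condition combines known ingredients: the forward representation of Hotz et al. (1994), the zero-Jacobian property of Aguirregabiria and Mira (2002), and the baseline of Williams (1992).

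**Functional Estimation under Low Smoothness.** The threshold $D/4$ is familiar in static problems (Bickel and Ritov, 1988; Robins et al., 2008, 2009). The closest upper bounds are those of Newey and Robins (2018) and McClean et al. (2024). They undersmooth on separate samples, for functionals such as an expected conditional covariance, under regularity conditions on the design. Holzmann and Meister (2024) study polynomial matching estimators.

The exponent $2\beta/D$ appears in this literature and in fixed-design variance estimation (Wang et al., 2008). We claim no novelty for it in static problems. Our setting adds nonpolynomial generated targets, a Bellman recursion, an arbitrary design and the panel-length term.

**Techniques.** We use barycentric spanners (Awerbuch and Kleinberg, 2008), sample compression (Littlestone and Warmuth, 1986), the generalized jackknife (Schucany et al., 1971) and moment-matching priors (e.g., Wu and Yang, 2016). Our short-panel construction hides information that only repeated visits to a state can reveal. Foster et al. (2022) use this idea for offline reinforcement learning.

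### 1.2 Notations and Preliminaries

A function on $[0,1]^D$ is $(\beta,R)$-Hölder if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $R$, and those of top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. We set $\bar\beta=\min\{\beta,D/2\}$.

We write $|\cdot|$ for the Euclidean norm and $|\nu|$ for the total variation measure of a signed measure $\nu$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the state distribution or of the panel distribution, according to the argument. We write $\mathsf Pf=\int f\,d\mathsf P$, holding any estimated functions fixed. Hidden constants depend only on $(D,\beta,R,d,|\mathcal A|,\gamma,\varepsilon)$.

## 2 Problem Formulation

The state space $\mathcal S$ is a Borel subset of $[0,1]^D$, the action set $\mathcal A$ is finite, and $\gamma\in(0,1)$ is known. The reward is $r_w=r_0+\phi^\top w$, where $r_0$ and $\phi$ are known and $w\in\mathbb R^d$ is unknown. With transition kernel $P$ and centered Gumbel shocks, the agent's values and choice probabilities satisfy
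$$Q=r_w+\gamma PV,\qquad V(s)=\log\sum_a e^{Q(s,a)},\qquad \pi(a\mid s)=e^{Q(s,a)-V(s)}.\tag{1}$$
As in Rust (1987), the shocks count toward the value.

We observe $n$ independent panels $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1},s_T)$ with law $\mathsf P$. Each starts from an invariant distribution $\mu$ of the chain induced by $\pi$. Both $P$ and $\mu$ are unknown.

**Assumption 2.1 (Smooth Action Values).** Each $Q(\cdot,a)$ is the restriction to $\mathcal S$ of a $(\beta,R)$-Hölder function, and $|r_0|,|\phi|,|w|\le R$.

It follows that $V$ and $\pi(a\mid\cdot)$ are restrictions of $(\beta,O(1))$-Hölder functions, and that $\pi\ge c_0:=e^{-2R}/|\mathcal A|$.

**Assumption 2.2 (Model Identification).** There is a known instrument $z:\mathcal S\times\mathcal A\to\mathbb R^d$ with $|z|\le R$ such that the following holds. With $\zeta(s,a)=z(s,a)-\sum_{a'}\pi(a'\mid s)z(s,a')$, the matrix
$$G=\mathbb E\Big[\zeta(s_0,a_0)\sum_{t\ge0}\gamma^t\phi(s_t,a_t)^\top\Big]$$
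has smallest singular value at least $1/R$.

This is the usual rank condition for a moment estimator, and $z=\phi$ is a natural choice. Let $\mathcal M$ be the class of models $(\mathcal S,P,\mu,w)$ satisfying both assumptions. We abbreviate $\zeta=\zeta(s_0,a_0)$.

Fix a smooth function $\operatorname{Log}:\mathbb R\to\mathbb R$ that agrees with $\log$ on $[c_0/2,\infty)$. For a candidate parameter $w'$ and candidate choice probabilities $p$, define
$$Y(\tau;w',p)=\sum_{t<T}\gamma^t\big[r_{w'}(s_t,a_t)-\operatorname{Log}p(a_t\mid s_t)\big].$$
By (1), $r_w-\log\pi=V-\gamma PV$. Therefore
$$U:=Y(\tau;w,\pi)+\gamma^TV(s_T)-V(s_0)=\sum_{t<T}\gamma^{t+1}\big[V(s_{t+1})-PV(s_t,a_t)\big],\tag{2}$$
and $\mathbb E[U\mid s_0,a_0]=0$. This is the form of the Bellman inversion that we use.

## 3 Reward Learning from Dynamic Choices

Our method has three steps. (i) We estimate the choice probabilities with very small bias, accepting a large variance. (ii) We regress the generated targets $Y$ on the state to estimate $V$. (iii) We form an orthogonal moment from (2) and extrapolate it to zero first-stage variance. The first two steps use the same regression.

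### 3.1 First Step: Regression without Coverage

Attach an independent uniform label $u\in[0,1]$ to every observed state, and write $x=(s,u)$. The labels let us split atoms of $\mu$. Estimated functions may depend on them, and we keep the notation $\mu$ and $\mathsf P$ for the labelled laws.

Consider a *block* of $N$ panels $\tau^1,\dots,\tau^N$ with initial points $x^i=(s^i,u^i)$, and let $\ell_0=\lceil\log_2N\rceil$. We partition the labelled space by a tree of *cells*. At level $\ell\le\ell_0$, the cells are dyadic cubes of side $2^{-\ell}$ times $[0,1]$. Each of $\ell_0$ further levels halves the label interval. Every leaf thus has mass at most $1/N$.

Let $v(s)\in\mathbb R^m$ list the monomials of degree less than $D/2$, including the constant. A *stencil* for $x=(s,u)$ in a cell $C\ni x$ consists of a set $I$ of at most $m$ indices with $x^i\in C$, and coefficients $\omega_i\in[-1,1]$, such that
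$$\sum_{i\in I}\omega_iv(s^i)=v(s).$$
For each $x$, take the deepest cell that has a stencil, then the lexicographically first admissible $I$, then the coefficients of least norm. If no cell has a stencil, take $I=\emptyset$. For a function $f$ of a panel, define
$$\widehat{\mathcal K}f(x)=\sum_{i\in I(x)}\omega_i(x)f(\tau^i),\qquad \mathcal Kf(x)=\mathbb E\,\widehat{\mathcal K}f(x).$$
The expectation is over the block, so $\mathcal K$ is a signed kernel from points to panels.

Let $\nu$ be a signed measure on a space carrying two maps $\xi\mapsto x(\xi)$ and $\xi\mapsto x'(\xi)$ into the labelled states. We call $\nu$ *$M$-dominated* if both images of $|\nu|$ are at most $M\mu$.

**Theorem 3.1 (Regression under an Arbitrary Design).** Let $N\ge2m+2$. There is $K=O(\log^2N)$, with $K\ge m$, such that the following hold for every $\mu$.

(i) The measure $|\mathcal K|(x,\cdot)$ has mass at most $m$, and $\int|\mathcal K|(x,\cdot)\,\mu(dx)\le K\,\mathsf P$. In particular, $\|\mathcal Kf\|\le\sqrt{mK}\,\|f\|$.

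(ii) If $f$ is bounded and $\mathbb E[f\mid x_0]=\bar f(s_0)$ for a $(\beta,O(1))$-Hölder function $\bar f$, then
$$\|\mathcal Kf-\bar f\|\lesssim b:=\sqrt K\,N^{-\bar\beta/D}.$$

(iii) Let $\nu$ be $M$-dominated. Suppose $H(\xi)$ depends on the block only through the coefficients and panels in the stencils of $x(\xi)$ and $x'(\xi)$. Suppose also that, whatever these are, $H(\xi)$ lies in a nonrandom interval of length $o(\xi)$. Then
$$\operatorname{Var}\Big(\int H\,d\nu\Big)\le\frac{4mMK}{N}\int o(\xi)^2\,d|\nu|.$$
In particular, $\operatorname{Var}\langle g,\widehat{\mathcal K}f\rangle\lesssim K\|g\|^2/N$ for fixed $g$ and fixed $|f|\lesssim1$.

*Proof.* See Appendix A. ∎

Part (i) is our counterpart of the observation of Li et al. (2023). Errors in generated targets matter only through their mean square under the data distribution.

### 3.2 Reward Learning by Extrapolation

Averaging $\widehat{\mathcal K}$ over $B$ blocks leaves its bias unchanged and reduces its pointwise variance to $O(1/B)$. After taking logarithms, that variance produces a bias with an expansion in powers of $1/B$. We cancel the leading terms by combining several values of $B$.

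**Algorithm 1 (BECI).** Given $\varepsilon\in(0,1/2)$, set
$$q=\lceil3/\varepsilon\rceil,\quad J=\lceil\log_2n\rceil,\quad N=\lfloor n^{1-\varepsilon/2}\rfloor,\quad B=\Big\lfloor\frac{n}{(J+2)qN}\Big\rfloor .$$

1. Form groups $\mathcal D_0,\dots,\mathcal D_{J+1}$, each of $qB$ blocks of $N$ panels. Discard the remaining panels.
2. For $k=1,\dots,q$:
   - Let $\widehat p_k(a\mid\cdot)$ be $1/|\mathcal A|$ plus the average of $\widehat{\mathcal K}[\mathbf 1\{a_0=a\}-1/|\mathcal A|]$ over the first $kB$ blocks of $\mathcal D_0$.
   - Set $\widehat V_0=0$. For $j=1,\dots,J$, let $\widehat V_j$ be the average of $\widehat{\mathcal K}[Y(\tau;w',\widehat p_k)+\gamma^T\widehat V_{j-1}(x_T)]$ over the blocks of $\mathcal D_j$.
   - Let $\widehat M_k(w')$ be the average over $\mathcal D_{J+1}$ of
$$\widehat\psi=\Big(z(s_0,a_0)-\sum_a\widehat p_k(a\mid x_0)z(s_0,a)\Big)\Big(Y(\tau;w',\widehat p_k)+\gamma^T\widehat V_J(x_T)-\widehat V_J(x_0)-1\Big).$$
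3. Form $\sum_k\lambda_k\widehat M_k$, where $\lambda_k=\prod_{1\le j\le q,\,j\ne k}k/(k-j)$. Let $\widehat M$ be its average over the $J+2$ cyclic relabellings of the groups.
4. Output the root $\widehat w$ of the affine map $\widehat M$, or $0$ if its slope is singular.

Every quantity is affine in $w'$, and stencils can be found by enumeration. The running time is therefore polynomial in $n$ and $T$ for fixed $D$ and $\varepsilon$.

**Theorem 3.2 (Reward Estimation).** Suppose $\gamma^T\le(\log n)^{-3}$. Uniformly over $\mathcal M$,
$$\widehat w-w=\frac1n\sum_{i=1}^nG^{-1}\zeta_i(1-U_i)+o_P(n^{-1/2})+O_P\Big(n^{\varepsilon}\big(n^{-2\bar\beta/D}+\gamma^Tn^{-\bar\beta/D}\big)\Big),$$
where $\zeta_i$ and $U_i$ are evaluated on panel $i$. In particular, $|\widehat w-w|=O_P(n^\varepsilon\varrho_{n,T})$, where
$$\varrho_{n,T}=n^{-1/2}+n^{-2\beta/D}+\gamma^Tn^{-\beta/D}.$$

*Proof.* See Appendix B. ∎

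**Corollary 3.3 (Asymptotic Normality).** Fix a model in $\mathcal M$ with $\beta>D/4$. Suppose $\gamma^T\le n^{-\kappa}$ for some $\kappa>\max\{0,1/2-\beta/D\}$. For all small enough $\varepsilon$,
$$\sqrt n(\widehat w-w)\Rightarrow\mathcal N\big(0,\;G^{-1}\,\mathbb E[\zeta\zeta^\top(1+U_\infty^2)]\,G^{-\top}\big),$$
where $U_\infty$ is the sum in (2) with $T=\infty$.

*Proof.* The last term in Theorem 3.2 is $o_P(n^{-1/2})$. The summands of the first term are bounded and centered, and $|U-U_\infty|\lesssim\gamma^T$. Apply the Lindeberg theorem, using $\mathbb E[U\mid s_0,a_0]=0$ to compute the covariance. ∎

## 4 Lower Bound and the Minimax Rate

**Theorem 4.1 (Lower Bound).** Fix $D$, $\beta$ and $\gamma$. There are functions $r_0,\phi,z$, with $d=1$ and $|\mathcal A|=2$, such that for all large enough $R$, every $\varepsilon>0$, and every sequence $1\le T\le\log^2n$,
$$\liminf_{n\to\infty}\ \inf_{\widehat w}\ \sup_{\mathcal M}\ \Pr\big(|\widehat w-w|\ge n^{-\varepsilon}\varrho_{n,T}\big)\ge\frac12 .$$

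*Proof.* See Appendix C. ∎

Suppose $\gamma^T=n^{-\kappa+o(1)}$ with $\kappa\ge0$, and $T$ satisfies the conditions of Theorems 3.2 and 4.1. The two theorems then give the minimax exponent
$$\min\Big\{\frac12,\ \frac{2\beta}D,\ \frac\beta D+\kappa\Big\}.$$

**Remark.** Let $D/4<\beta<D/2$ and $T=C\log n$ with $C$ large. Then $n$ panels of length $T$ give error $O_P(n^{-1/2})$. The same number $nT$ of independent one-step transitions gives worst-case error at least $n^{-\beta/D-o(1)}$. Following agents over time is thus polynomially more informative, although the model is Markov.

The hard instances have state densities bounded above and below on $\mathcal S$. They do exploit the absence of smoothness assumptions on $P$ and $\mu$, and such assumptions could improve the rate.

## 5 BECI with an Anchor Action

Li et al. (2023) assume a known action $a^\circ$ with $Q(\cdot,a^\circ)=0$. In model (1) this gives $V=-\log\pi(a^\circ\mid\cdot)$, so the continuation value can be read directly from the choice probabilities. The panel-length term then disappears.

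**Theorem 5.1 (Two Periods Suffice).** Suppose Assumption 2.1 holds, $Q(\cdot,a^\circ)=0$, and $T\ge2$. Suppose also that $\mathbb E[\zeta\,\phi(s_0,a_0)^\top]$ has smallest singular value at least $1/R$. For every $\varepsilon\in(0,1/2)$, a variant of BECI satisfies
$$|\widehat w-w|=O_P\big(n^{-1/2}+n^{\varepsilon-2\beta/D}\big).$$

*Proof.* See Appendix D. ∎

## 6 Conclusion

We have determined the minimax exponent for reward estimation in stationary DDC models with Hölder action values and unknown dynamics. The customary smoothness requirement is necessary for short panels, and it can be halved for panels of logarithmic length.

Some refinements remain open. Without an anchor action, our upper bound needs $T\gtrsim\log\log n$, and for shorter panels we prove only the lower bound. We do not determine the $n^{o(1)}$ factor, which decides whether root-$n$ estimation is possible exactly at the thresholds. We also make no claim that the asymptotic variance is efficient.

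## A Proof for Theorem 3.1

We first show that few points lack a stencil, and that no panel serves many points.

**Step (1).** Let $W(C)$ be the set of $x\in C$ that have no stencil in $C$. We claim that, with probability at least $1-1/N$,
$$\mu(W(C))\lesssim\frac{\log N}{N}\quad\text{for every cell }C.\tag{3}$$

Use only panels $2,\dots,N$. Among the vectors $v(s^i)$ with $x^i\in C$, choose a basis $I$ of their span that has maximal volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Let $W(C,I)$ be the set of $x\in C$ for which $v(s)$ is not such a combination. It contains $W(C)$ and contains none of $x^2,\dots,x^N$.

For fixed $C$ and $I$, the set $W(C,I)$ depends only on the points indexed by $I$. The probability that it has mass above $t$ and misses all the other points is at most $e^{-t(N-1-m)}$. There are $O(N^{D+1})$ cells and at most $(N+1)^m$ index sets, so a union bound proves (3). The event just constructed does not depend on $\tau^1$.

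**Step (2).** Let $A_i=\{x:i\in I(x)\}$. If $x\in A_i$, the cell selected for $x$ contains $x^i$. Either this cell is the leaf containing $x^i$, or $x\in W(C')$ for a child $C'$ of one of that leaf's $2\ell_0$ ancestors. Under (3), it follows that $\max_i\mu(A_i)\lesssim\log^2N/N$. Hence, for a suitable $K=O(\log^2N)$,
$$\mathbb E\big[\max_i\mu(A_i)\,\big|\,\tau^1\big]\le K/N.\tag{4}$$

**Part (i).** The mass bound follows from $\sum_i|\omega_i|\le m$. For $f\ge0$,
$$\int|\mathcal K|f\,d\mu\le\sum_i\mathbb E[\mu(A_i)f(\tau^i)]\le K\,\mathsf Pf,$$
because (4) holds with any index in place of $1$. The norm bound follows by integrating $(\mathcal Kf)^2\le m\,|\mathcal K|f^2$.

**Part (ii).** The weights depend only on initial points, so $\mathcal Kf(x)=\mathbb E\sum_i\omega_i(x)\bar f(s^i)$. A stencil reproduces the Taylor polynomial of $\bar f$ at $s$ of degree $\lceil\bar\beta\rceil-1$. If the selected cell has level $\ell$, then
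$$\Big|\sum_i\omega_i(x)\bar f(s^i)-\bar f(s)\Big|\lesssim2^{-\bar\beta\min\{\ell,\ell_0\}}.$$

Under (3), the points with selected level $\ell<\ell_0$ have mass $O(\min\{1,2^{\ell D}\log N/N\})$, since they have no stencil at level $\ell+1$. The points with no stencil at all have mass $O(\log N/N)$. The error is always $O(1)$. By Jensen's inequality,
$$\|\mathcal Kf-\bar f\|^2\lesssim\sum_{\ell<\ell_0}2^{-2\bar\beta\ell}\min\Big\{1,\frac{2^{\ell D}\log N}N\Big\}+N^{-2\bar\beta}+\frac{\log N}N .$$
Since $2\bar\beta/D\le1$, we have $\min\{1,y\}\le y^{2\bar\beta/D}$. The right side is therefore $O(b^2)$.

**Part (iii).** Deleting a panel $i\notin I(x)$ does not change the stencil selected for $x$. So deleting panel $i$ changes $H(\xi)$ only on $E_i=\{\xi:x(\xi)\in A_i\text{ or }x'(\xi)\in A_i\}$. By Lemma E.1 and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\Big(\int H\,d\nu\Big)\le\mathbb E\sum_i|\nu|(E_i)\int_{E_i}o(\xi)^2\,d|\nu| .$$
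Now $|\nu|(E_i)\le2M\mu(A_i)$, and each $\xi$ lies in at most $2m$ of the sets $E_i$. Apply (4). For the last assertion, take $\nu=\mu$ and $H=g\,\widehat{\mathcal K}f$. ∎

## B Proof for Theorem 3.2

For large $n$ we have $B\ge n^{\varepsilon/3}$, $B^{-q}\le1/n$ and $NB\gtrsim n/\log n$. Put $\delta_k=\widehat p_k-\pi$. It is an average of $kB$ bounded i.i.d. block terms, and $\sum_a\delta_k(a\mid x)=0$. Its mean $\bar\delta$ does not depend on $k$. By Theorem 3.1(ii), there is $c>0$ such that
$$\|\bar\delta\|\lesssim b,\qquad\mathbb E\|\delta_k\|^2\lesssim b^2+1/B\lesssim n^{-c}.\tag{5}$$
Call a random vector *negligible* if its root mean square is at most $(\log n)^{O(1)}b^2+o(n^{-1/2})$.

**Lemma B.1 (Second-Order Terms).** Let $\nu$ be $M$-dominated with $M\le K$. Let $f(\xi,\cdot,\cdot)$ have derivatives up to order $2q$ that are bounded on bounded sets, uniformly in $\xi$. Suppose $f$ and its gradient vanish at the origin, and set
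$$F(\delta)=\int f\big(\xi,\delta(\cdot\mid x(\xi)),\delta(\cdot\mid x'(\xi))\big)\,d\nu .$$
Then $\sum_k\lambda_kF(\delta_k)$ is negligible.

*Proof.* Apply Lemma E.2 at each $\xi$. The mean of the sum is $F(\bar\delta)+O(MB^{-q})$. This is $O(Mb^2)$, because $f$ vanishes to second order.

For the variance, fix $k$ and condition on all blocks but one. Let $\delta^-$ be $\delta_k$ with that block's term removed. The removed term is $O(1/B)$, so the integrand ranges over an interval of length
$$O\big(B^{-1}(|\delta^-(\cdot\mid x)|+|\delta^-(\cdot\mid x')|+B^{-1})\big).$$
Theorem 3.1(iii) bounds the conditional variance by $O\big(M^2K(\|\delta^-\|^2+B^{-2})/(NB^2)\big)$. Summing over blocks with Lemma E.1 and using (5) gives
$$\operatorname{Var}F(\delta_k)\lesssim\frac{M^2Kn^{-c}}{NB}=o(1/n).\qquad∎$$

We now evaluate the algorithm at $w'=w$, for one labelling of the groups. We suppress $k$ and take $n$ large enough that $\gamma^TK\le1/2$. Since $m\le K$, every $\widehat V_j$ and its slope in $w'$ are then uniformly bounded.

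**Step (1): Orthogonality.** Define
$$\delta_z(x)=\sum_a\delta(a\mid x)z(s,a),\qquad e=Y(\tau;w,\widehat p)-Y(\tau;w,\pi),\qquad\Delta_j=\widehat V_j-V .$$
Then
$$\widehat\psi=\big(\zeta-\delta_z(x_0)\big)\big(U-1+e+\gamma^T\Delta_J(x_T)-\Delta_J(x_0)\big).$$
Write $e=e_1+e_2$, where
$$e_1=-\sum_{t<T}\gamma^t\frac{\delta(a_t\mid x_t)}{\pi(a_t\mid s_t)} .$$
The remainder is $e_2=\sum_{t<T}\gamma^tR_t$, where $R_t$ is a smooth function of $\delta(\cdot\mid x_t)$ that vanishes to second order.

Because $\sum_a\delta(a\mid x)=0$, each term of $e_1$ has mean zero given the history up to $x_t$. Hence $\mathbb E[e_1\mid x_0]=0$, which implies $\mathcal Ke_1=0$. For the same reason, only $t=0$ contributes to $\mathsf P[\zeta e_1]$, and $\mathsf P[\zeta e_1]=-\mathsf P[\delta_z(x_0)]$. Using also $\mathbb E[\zeta\mid x_0]=0$ and $\mathbb E[U\mid x_0,a_0]=0$, we obtain
$$\mathsf P\widehat\psi=\mathsf P[\zeta e_2-\delta_z(x_0)e]+\mathcal L(\Delta_J),\tag{6}$$
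where
$$\mathcal L(h)=\mathsf P\big[\delta_z(x_0)h(x_0)+\gamma^T(\zeta-\delta_z(x_0))h(x_T)\big].$$
By stationarity, $|\mathcal L(h)|\lesssim(\|\delta\|+\gamma^T)\|h\|$.

The first term of (6) is a sum, with weights $\gamma^t$, of functionals covered by Lemma B.1 with $\nu=\mathsf P$ and $M=1$. Its extrapolation is therefore negligible.

**Step (2): The value error.** Let $\mathcal Th=\gamma^T\mathcal K[h(x_T)]$. By Theorem 3.1(i) and stationarity, $\mathcal T$ has operator norm at most $1/2$. Let
$$b_V=\mathcal K[Y(\tau;w,\pi)+\gamma^TV(s_T)]-V .$$
By (2) and Theorem 3.1(ii), $\|b_V\|\lesssim b$.

Let $\chi_j$ be $\widehat V_j$ minus its conditional mean given $\mathcal D_0,\dots,\mathcal D_{j-1}$. Then $\Delta_j=\chi_j+b_V+\mathcal Ke_2+\mathcal T\Delta_{j-1}$ and $\Delta_0=-V$. Thus
$$\Delta_J=\underbrace{\sum_{j<J}\mathcal T^j\chi_{J-j}}_{\text{(i)}}+\underbrace{\sum_{j<J}\mathcal T^jb_V-\mathcal T^JV}_{\text{(ii)}}+\underbrace{\sum_{j<J}\mathcal T^j\mathcal Ke_2}_{\text{(iii)}},\tag{7}$$
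where the sums start at $j=0$. We apply $\mathcal L$ to each part.

*Term (i).* The functional $\mathcal L\mathcal T^j$ depends only on $\mathcal D_0$ and has norm $O(2^{-j}(\|\delta\|+\gamma^T))$. Given the earlier groups, $\chi_{J-j}$ is an average of $qB$ independent centered regressions with a bounded target. By Theorem 3.1(iii),
$$\mathbb E|\mathcal L\mathcal T^j\chi_{J-j}|^2\lesssim4^{-j}(n^{-c}+\gamma^{2T})\frac K{NB}\lesssim\frac{4^{-j}}{n\log^3n}.$$
The contribution of (i) has root mean square $o(n^{-1/2})$.

*Term (ii).* This is a nonrandom function $h$ with $\|h\|\lesssim b+2^{-J}\lesssim b$. Each coordinate of $\mathcal L(h)$ is a constant of size $O(\gamma^Tb)$ plus $\langle g,\delta\rangle$, for a nonrandom $g$ with $\|g\|\lesssim b$. By (5) and Theorem 3.1(iii), the latter has mean $O(b^2)$ and variance $O(b^2K/(NB))=o(1/n)$.

*Term (iii).* Fix $j$ and $t$, and consider either of the two summands in $\mathcal L(\mathcal T^j\mathcal KR_t)$. It is an integral against the following signed measure, multiplied by $\gamma^{Tj}$. Draw a panel from $\mathsf P$. Apply the kernel $\mathcal K$ at its first or last point to obtain another panel. Then apply $\mathcal K$ a further $j$ times, each time at the last point of the preceding panel.

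The integrand is an affine function of $\delta$ at the initial point of the first panel, times $R_t$ on the final panel. It therefore vanishes to second order. By Theorem 3.1(i) and stationarity, the two relevant marginals of the total variation measure are at most $\gamma^{Tj}K^{j+1}\mu\le K\mu$. So Lemma B.1 applies. After summing over $t$ with weights $\gamma^t$, and over $j<J$, the extrapolated contribution of (iii) is negligible.

We conclude that $\sum_k\lambda_k\mathsf P\widehat\psi_k$ is a negligible term plus $O(\gamma^Tb)$.

**Step (3): The sample moment.** Let $\psi^\circ=\zeta(U-1)$, so that $\mathsf P\psi^\circ=0$. We have $\|e\|+\|e_2\|\lesssim\|\delta\|$ and $\mathbb E\|\chi_j\|^2\lesssim1/B$. With (5) and (7), this gives $\mathbb E\|\widehat\psi-\psi^\circ\|^2\lesssim Kn^{-c}$.

The group $\mathcal D_{J+1}$ is independent of the fitted functions. The centered average of $\widehat\psi-\psi^\circ$ over it therefore has mean square $O(Kn^{-c}/(NB))=o(1/n)$.

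Now sum with the weights $\lambda_k$, which add up to one, and average over the labellings using the triangle inequality in $L^2$. Only $o(n)$ panels were discarded, so
$$\widehat M(w)=\frac1n\sum_{i=1}^n\psi^\circ(\tau_i)+o_P(n^{-1/2})+O_P\big((\log n)^{O(1)}b^2+\gamma^Tb\big).\tag{8}$$

**Step (4): The slope.** The slope of $\widehat M_k$ is the sample average of
$$\big(\zeta-\delta_z(x_0)\big)\Big(\sum_{t<T}\gamma^t\phi(s_t,a_t)+\gamma^T\Psi(x_T)-\Psi(x_0)\Big)^\top,$$
where $\Psi$ is the bounded slope of $\widehat V_J$. Since $\mathsf P[\zeta\Psi(x_0)^\top]=0$, this average is within $O(n^{-c/2}+\gamma^T+(NB)^{-1/2})$ of $G$ in root mean square. Hence the slope $\widehat G$ of $\widehat M$ is $G+o_P(1)$.

Finally, $\widehat w-w=-\widehat G^{-1}\widehat M(w)$ with probability tending to one. Substituting (8) and $b\lesssim(\log n)\,n^{\varepsilon/4-\bar\beta/D}$ proves the theorem. ∎

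## C Proof for Theorem 4.1

It suffices to prove the bound for each term of $\varrho_{n,T}$ separately.

**Step (1): Common structure.** Let $\mathcal A=\{\pm1\}$. The state space is a union of disjoint cubes, and entering a cube means drawing a uniform point in it. We therefore treat each cube as one state.

Four cubes are fixed: two *hubs* $H_1,H_2$ and two *prizes* $y=\pm1$. Set $r_0=y$ on the prizes, $\phi=a$ on $H_1$, and $\phi=(1+a)/2$ on $H_2$. Both functions vanish elsewhere, and $z=\phi$. Cubes that a construction does not use are left out of $\mathcal S$.

A separate fixed region holds $S$ small cubes, whose sides and gaps are of order $S^{-1/D}$. Put $\alpha=S^{-\beta/D}$. Consider a function that is constant on each cube, bounded by $1$ on the fixed cubes, and bounded by $2\alpha$ on the small ones. Using smooth bumps with disjoint supports, it extends to a $(\beta,O(1))$-Hölder function.

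We work with
$$\widetilde Q=Q-\frac{\gamma\log2}{1-\gamma},\qquad\widetilde V=V-\frac{\log2}{1-\gamma}.$$
These are the unique bounded solution of $\widetilde Q=r_w+\gamma P\widetilde V$ and $\widetilde V=\log\big(\tfrac12\sum_ae^{\widetilde Q}\big)$. In every construction below, $\widetilde Q$ has the form just described. Assumption 2.1 thus holds for large $R$.

**Step (2): Two indistinguishable priors.** Choose $\eta>0$ with $2\beta\eta/D<\varepsilon$. Let $k=\lceil n^{1+\eta}\rceil$ and $L=\lceil2+2/\eta\rceil$. The functions $g,\dots,g^L$ are linearly independent on any $L$ distinct points of $[1/4,3/4]$. So there is a signed measure $\nu$ on such points, of total variation one, with
$$\int g\,d\nu=c_L>0,\qquad\int g^j\,d\nu=0\quad(2\le j\le L).$$

Each of $k$ *sites* $c$ has independent parameters $(g_c,\rho_c,\sigma_c)$. Under the prior $\Pi_\pm$, we draw $g_c\sim|\nu|$, set $\rho_c=\pm\operatorname{sign}\nu(\{g_c\})$, and draw an independent uniform sign $\sigma_c$. A bar denotes the average over sites. Then $\overline{g\rho}\to\pm c_L$ in probability, and $\bar g$ has the same limit under both priors.

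In Steps (3) and (4), the data can be generated from ancillary variables and at most $n(T+1)$ *records*. Each record belongs to an independent uniform site. Given the parameters, the sites and the ancillary variables, the records are independent. Some record values are called *active*, and the following hold.

(a) An active value has probability $g_c$ times a function of $(\rho_c,\sigma_c)$. The average of this function over $\sigma_c$ does not depend on $\rho_c$.

(b) Any other value has a probability that is constant or a constant multiple of $1-g_c$.

We claim that the two mixture laws of the data then have total variation distance $o(1)$. Condition on the ancillary variables and the sites, so that the likelihood factors over sites. Consider a site with at most $L$ records. After averaging over $\sigma_c$, write its factor as $\Lambda_0(g_c)+\rho_c\Lambda_1(g_c)$.

If at most one record is active, then $\Lambda_1=0$. Otherwise $\Lambda_1$ is a polynomial of degree at most $L$ that is divisible by $g^2$. In both cases $\int\Lambda_1\,d\nu=0$, so the factor has the same mean under both priors. The mixture laws thus agree unless some site has more than $L$ records. That event has probability at most
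$$k\Big(\frac{n(T+1)}k\Big)^{L+1}\le2n^{1+\eta-\eta(L+1)/2}\to0 .$$

Consequently, suppose $w$ concentrates under the two priors at points a distance $\Gamma$ apart, with deviations $o_P(\Gamma)$. Then every estimator errs by at least $\Gamma/4$ with probability at least $1/2-o(1)$ on some instance.

**Step (3): The term $\gamma^Tn^{-\beta/D}$.** Each site has three *lanes* $\ell\in\{-1,0,1\}$, each a path of $T$ small cubes. So $S=3kT$. The transitions are as follows.

- From $H_1$, the agent stays with probability $T/(T+1)$, whatever its action $a$.
- Otherwise it moves to a uniform site $c$. It enters lane $a\sigma_c$ with probability $g_c$, and lane $0$ with probability $1-g_c$.
- It then traverses the lane, reaches a prize $y$ with mean $\alpha\rho_c\sigma_c\ell$, and returns to $H_1$.

Actions away from the hub have no effect. Set
$$w=-\frac{\gamma^{T+1}\alpha}{T+1}\,\overline{g\rho}.$$
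The Bellman equation is solved by $\widetilde Q=0$ at $H_1$, $\widetilde Q=y$ at the prizes, and $\widetilde Q=\gamma^{T+1-t}\alpha\rho_c\sigma_c\ell$ at position $t$ of a lane. All choices are therefore uniform, and $G=\mu(H_1)=1/2$.

The sequence of phases (hub, lane position or prize) is ancillary. An excursion's entry action and its prize are $T+1$ steps apart, so no panel shows both. For each excursion that a panel meets, we reveal its site and one record. The record is $(a,\ell)$ if the panel shows the entry, and $(\ell,y)$ otherwise. All remaining observations are ancillary.

Call a record active if $\ell\ne0$. Active records of the two kinds have probabilities
$$\tfrac12g_c\mathbf 1\{\ell=a\sigma_c\}\qquad\text{and}\qquad\tfrac14g_c(1+y\alpha\rho_c\sigma_c\ell).$$
Inactive records have probability $(1-g_c)/2$. So (a) and (b) hold, and Step (2) applies with
$$\Gamma\asymp\gamma^T(kT)^{-\beta/D}/T\gg n^{-\varepsilon}\gamma^Tn^{-\beta/D}.$$

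**Step (4): The term $n^{-2\beta/D}$.** Now each site has two small cubes $\ell\in\{0,1\}$, so $S=2k$. Put $\theta_c=\sigma_c(1+\rho_c)/2\in\{-1,0,1\}$ and $t_\alpha=\tanh(\gamma\alpha)$. The chain runs in cycles of length three.

- From $H_2$, the agent moves to a uniform site $c$. It enters cube $1$ with probability $g_c$ if $a=+1$. In all other cases it enters cube $0$.
- It then chooses $a'$ and reaches a prize $y$. The mean of $y$ is $0$ from cube $0$, and $\alpha(a'\theta_c-\theta_c^2t_\alpha)$ from cube $1$.
- It returns to $H_2$.

Let $h_\alpha=\gamma\alpha t_\alpha-\log\cosh(\gamma\alpha)$, so that $h_\alpha\asymp\alpha^2$. Set
$$w=\gamma h_\alpha\overline{g\theta^2}=\tfrac12\gamma h_\alpha(\bar g+\overline{g\rho}).$$
The Bellman equation is solved by $\widetilde Q=0$ at $H_2$ and in cube $0$, $\widetilde Q=y$ at the prizes, and $\widetilde Q=\gamma\alpha(a'\theta_c-\theta_c^2t_\alpha)$ in cube $1$. Indeed, cube $1$ has $\widetilde V=-\theta_c^2h_\alpha$, and $w$ offsets this exactly at the hub. Choices at the hub are uniform, and $G=1/12$.

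For each cycle that a panel meets, reveal its site and the whole record $(a,\ell,a',y)$. Call the record active if $\ell=1$, which requires $a=+1$. An active record has probability
$$\tfrac18g_c\,(1+a'\theta_ct_\alpha)\big(1+y\alpha(a'\theta_c-\theta_c^2t_\alpha)\big).$$
Its average over $\sigma_c$ is $g_c/8$ for both values of $\rho_c$. Inactive records have probability $1/8$ or $(1-g_c)/8$. So (a) and (b) hold, and Step (2) applies with $\Gamma\asymp k^{-2\beta/D}\gg n^{-\varepsilon-2\beta/D}$.

**Step (5): The term $n^{-1/2}$.** Let the agent stay at $H_1$ forever. The $nT$ actions are then i.i.d. signs with mean $\tanh w$, and $G=1-\tanh^2w$. The laws for $w=0$ and $w=(nT)^{-1/2}/\log n$ have Kullback–Leibler divergence $o(1)$, and the two-point argument applies. ∎

## D Proof for Theorem 5.1

Run Algorithm 1 without the value regressions. With $p=\widehat p_k$ and $p^\circ_t=p(a^\circ\mid x_t)$, replace the second factor of $\widehat\psi$ by
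$$r_{w'}(s_0,a_0)-\operatorname{Log}p(a_0\mid x_0)+\operatorname{Log}p_0^\circ-1-\gamma\Big[\operatorname{Log}p_1^\circ+\operatorname{Log}'(p_1^\circ)\big(\mathbf 1\{a_1=a^\circ\}-p_1^\circ\big)\Big].$$
Since $V=-\log\pi(a^\circ\mid\cdot)$, this factor has conditional mean $-1$ given $(x_0,a_0)$ when $(w',p)=(w,\pi)$. The score therefore has mean zero at the truth.

Its linear term in $\delta=p-\pi$ also has mean zero, for the following reasons.

- Perturbing the first factor contributes $\mathsf P[\delta_z(x_0)]$.
- Perturbing $\operatorname{Log}p(a_0\mid x_0)$ contributes $-\mathsf P[\delta_z(x_0)]$.
- The term $\operatorname{Log}p_0^\circ$ contributes nothing, because $\mathbb E[\zeta\mid x_0]=0$.
- The derivative of the bracket is a function of $x_1$ times $\mathbf 1\{a_1=a^\circ\}-\pi(a^\circ\mid s_1)$, which is conditionally centered.

Thus $\mathsf P\widehat\psi$ is the integral of a second-order Taylor remainder in $\delta(\cdot\mid x_0)$ and $\delta(\cdot\mid x_1)$. Lemma B.1 makes no assumption on $T$, and it shows that the extrapolated remainder is negligible. The argument of Step (3) in Appendix B then gives
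$$\widehat M(w)=O_P\big(n^{-1/2}+(\log n)^{O(1)}b^2\big).$$
By (5), the slope of $\widehat M$ converges in probability to $\mathbb E[\zeta\,\phi(s_0,a_0)^\top]$. The result follows. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $F$ be a square-integrable function of independent variables $X_1,\dots,X_N$. For each $i$, let $F_i$ be any square-integrable function of the variables other than $X_i$. Then
$$\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}\big(F\mid(X_j)_{j\ne i}\big)\le\sum_i\mathbb E(F-F_i)^2 .$$

**Lemma E.2 (Extrapolation).** Let $\bar Z_M$ be the average of $M$ bounded i.i.d. vectors with mean $\bar z$. Let $f$ have bounded derivatives up to order $2q$ on the convex hull of their range. Then
$$\sum_{k=1}^q\lambda_k\,\mathbb Ef(\bar Z_{kB})=f(\bar z)+O(B^{-q}),$$
where the constant depends only on $q$, the dimension and the stated bounds.

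*Proof.* Expand $f$ at $\bar z$ to order $2q-1$. The expected remainder is $O(\mathbb E|\bar Z_M-\bar z|^{2q})=O(M^{-q})$.

For $j\ge1$, expand $\mathbb E(\bar Z_M-\bar z)^{\otimes j}$ and group equal indices. Terms in which some index appears only once vanish. This moment is therefore a polynomial in $1/M$ with bounded coefficients and no constant term. Hence
$$\mathbb Ef(\bar Z_M)=f(\bar z)+\sum_{i=1}^{q-1}c_iM^{-i}+O(M^{-q}),$$
with $c_i$ independent of $M$.

The $\lambda_k$ are the Lagrange weights for evaluation at $0$ from the nodes $1,1/2,\dots,1/q$. So $\sum_k\lambda_k=1$ and $\sum_k\lambda_kk^{-i}=0$ for $1\le i<q$, which proves the claim. ∎
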